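# Quantum Symmetry Characterizes Orbit-Wise Personalization in Decentralized Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in decentralized learning can fall into groups whose members learn alike. For quadratic losses, such groups are known to arise from automorphisms of the communication graph that preserve the local tasks. We determine the groups exactly for deep networks with odd activations, such as tanh, trained by decentralized minibatch SGD when all dimensions and the batch size grow proportionally. They are the orbits of the *quantum* automorphism group. Agents in one quantum orbit have the same limiting test risk and weight statistics at every step, for every depth and schedule. Conversely, a single training procedure separates all quantum orbits by their test risks, and for polynomial activations almost every sufficiently deep and long procedure does so. Exact agreement can therefore occur on graphs with no nontrivial automorphism. We also prove that agreement has no algorithmic criterion. For one fixed procedure, which trains a two-layer linear network on identically distributed data, it is undecidable from the graph whether two agents have the same limiting learning curve.

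## 1 Introduction

In decentralized learning, each agent trains on private data and mixes its parameters with those of its neighbors. The agents need not reach a common model, and they may instead form groups whose members behave alike. Xu et al. (2026) traced such groups to automorphisms of the communication graph that preserve the tasks. For quadratic losses, they proved that agents in one orbit have the same stationary distribution. They observed similar grouping in trained neural networks. Their work gives a sufficient condition and leaves a basic question open:

> *Exactly which agents learn alike when deep networks are trained by local gradient steps and neighbor communication?*

We answer it when input dimension, width, output dimension and batch size are large and comparable:

> *Two agents have the same limiting learning curve under every training procedure if and only if they lie in the same quantum orbit of the graph and its tasks.*

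The training is entirely classical. A quantum automorphism is a permutation matrix whose entries are projections that need not commute. It is relevant because large independent weight matrices interact only along planar patterns, and planar patterns cannot distinguish points of a quantum orbit. Entrywise activations could destroy this structure. We show that they preserve it because each agent applies them only to its own samples.

The argument has three parts. First, we derive leading-order rules for the matrix products and entrywise operations of backpropagation, and show that both respect quantum automorphisms. Second, we recover every planar homomorphism count of the graph from the dependence of the test risk on the hyperparameters. This gives the converse. Third, a positivity argument shows that one fixed two-layer procedure already encodes an undecidable problem.

### 1.1 Related works

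**Symmetry and synchrony.** Robust synchrony of deterministic network dynamics is governed by balanced, or equitable, partitions (Stewart et al., 2003). Automorphism orbits organize cluster synchronization (Pecora et al., 2014), time-averaged statistics (Sorrentino et al., 2019) and the stationary laws of Xu et al. (2026). Quantum orbits lie between automorphism orbits and the coarsest equitable partition. To our knowledge, they have not previously been connected with learning dynamics.

**Topology in decentralized learning.** Recent analyses describe the effect of the graph through its full spectrum (Takezawa et al., 2026) or through small-step expansions (Versini et al., 2026). Chaudhari et al. (2024) study wide peer-to-peer networks through the neural tangent kernel. In our regime, weights move by amounts comparable to their initial size.

**Quantum automorphisms.** We use the quantum automorphism group of Banica (2005) and its orbits (Lupini et al., 2020). Its description by planar graphs is due to Mančinska and Roberson (2020), and to Cai and Young (2023) in the weighted case. Building on Slofstra (2020), Atserias et al. (2019) and Cai et al. (2026) proved undecidability results for quantum isomorphism and quantum orbits. Köstler and Speicher (2009) linked quantum permutations to free independence, which is the idea behind our sufficiency theorem.

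**Diagram expansions.** The dominance of planar diagrams for large matrices goes back to 't Hooft (1974). Our calculus uses graph matrices (Ahn et al., 2016), in the spirit of Male (2020) and Jones and Pesenti (2024). Related expansions for untrained networks appear in Pennington and Worah (2017) and Muca Cirone et al. (2024). We prove the rules that we need.

## 2 Preliminaries

**Decentralized learning.** A *system* consists of agents $\mathcal V=\{1,\dots,N\}$, a symmetric nonnegative communication matrix $C$ with zero diagonal, and task labels $c(i)$. Its Laplacian is $L=\operatorname{diag}(C\mathbf 1)-C$.

Each agent trains a network of depth $D$ and width $n$:
$$h_0=x,\qquad h_l=\lambda_lh_{l-1}+W_l\,\phi_l(h_{l-1}),\qquad f_W(x)=h_D,$$
where $W_l\in\mathbb R^{n\times n}$. Taking $\lambda_l=0$ gives a multilayer perceptron, and $\lambda_l=1$ gives a residual network.

A *Gaussian matrix* has independent $\mathcal N(0,1/n)$ entries. A sample for task $c$ is $(x,y)$ with $y=f^\star_c(x)+\nu_c\xi$, where $x$ and $\xi$ are independent $\mathcal N(0,I_n)$ vectors. The teacher $f_c^\star$ is a network of the same form, with its own depth and task-dependent skip coefficients. Its weights are task-dependent linear combinations of a finite pool of shared Gaussian matrices.

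All student and teacher activations are odd. Either all are *polynomial*, or all are *smooth*, meaning $C^2$ with bounded first and second derivatives.

**Optimization dynamics.** Initially $W_{i,l}(0)=\sigma_lG_{i,l}+\sigma_l'G_l$, with private Gaussian matrices $G_{i,l}$ and shared Gaussian matrices $G_l$. All Gaussian matrices are independent. At each step, each agent draws $b=\lceil\kappa n\rceil$ fresh private samples, where $\kappa>0$ is fixed, and updates
$$W_{i,l}(t+1)=\rho_{t,l}W_{i,l}(t)+\gamma_{t,l}\sum_jC_{ij}\bigl(W_{j,l}(t)-W_{i,l}(t)\bigr)-\eta_{t,l}\nabla_{i,l}(t).\tag{1}$$
Here $\nabla_{i,l}(t)$ is the layer-$l$ gradient of the minibatch average of $\frac12|f_{W_i(t)}(x)-y|^2$.

A *procedure* is a choice of depths, activations and scalar coefficients, including those of the teachers. None of these depends on $n$. The test risk of agent $i$ is the random variable
$$R_i(t)=n^{-1}\,\mathbb E_{x,y}|f_{W_i(t)}(x)-y|^2 .$$

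We write $\operatorname{tr}=n^{-1}\operatorname{Tr}$ and $\|M\|_2^2=\operatorname{tr}MM^\top$. For a function $f$ applied entrywise, set $f[M_1,\dots,M_k]=n^{-1/2}f(\sqrt nM_1,\dots,\sqrt nM_k)$. Collect a minibatch as the columns of $\sqrt nX$ and $\sqrt nY$. Backpropagation then reads
$$\begin{aligned}H_0&=X,&H_l&=\lambda_lH_{l-1}+W_l\,\phi_l[H_{l-1}],\\ \Delta_D&=H_D-Y,&\Delta_{l-1}&=\lambda_l\Delta_l+\chi_l[H_{l-1},W_l^\top\Delta_l],\qquad \nabla_l=\tfrac nb\,\Delta_l\,\phi_l[H_{l-1}]^\top,\end{aligned}\tag{2}$$
where $\chi_l(h,v)=\phi_l'(h)v$ is an odd function on $\mathbb R^2$.

**Diagrams.** A *diagram* $F$ is a connected rooted multigraph whose vertices carry weights $f_v:\mathcal V\to\mathbb R$ depending only on the task. For a symmetric $N\times N$ matrix $P$, define
$$\hom_P(F;i)=\sum_{\substack{\psi:V(F)\to\mathcal V\\ \psi(\mathrm{root})=i}}\ \prod_vf_v(\psi(v))\prod_{vw\in E(F)}P_{\psi(v)\psi(w)} .$$

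## 3 Main results

### 3.1 Quantum data-topology compatibility

**Definition 1 (Quantum orbits).** A *quantum permutation* is a matrix $u=(u_{ij})$ of projections in a nonzero unital $C^*$-algebra, with every row and column summing to $1$. It is *compatible* with $(C,c)$ if $uC=Cu$ and $u_{ij}=0$ whenever $c(i)\ne c(j)$. Write $i\sim j$ if $u_{ij}\neq0$ for some compatible $u$. This is an equivalence relation (Lupini et al., 2020), and its classes are the *quantum orbits*.

Distinct entries in a row or column of $u$ are orthogonal. Compatible quantum permutations with scalar entries are exactly the task-preserving automorphisms. We call a function on $\mathcal V$ *orbit-constant* if it is constant on each quantum orbit. We use the following known result.

**Fact 1** (Mančinska and Roberson, 2020; Cai and Young, 2023, Section 5). *As $F$ ranges over planar diagrams, the functions $\hom_C(F;\cdot)$ span the orbit-constant functions.*

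This is their description of the intertwiners of the quantum automorphism group, in the case of one labeled vertex.

### 3.2 Orbit synchronization and separation

**Theorem 1 (Agreement within quantum orbits).** *Fix a system and a procedure. As $n\to\infty$, each $R_i(t)$ converges in probability to a constant $r_i(t)$, and the following hold.*

*(i) Learning curves. If $i\sim j$, then $r_i(t)=r_j(t)$ for every $t$.*

*(ii) Weight statistics. Take any fixed product of agent $i$'s weight matrices, shared matrices and their transposes. Its normalized trace converges in probability to an orbit-constant function of $i$.*

*(iii) Rate and robustness. For polynomial activations, $\mathbb E|R_i(t)-r_i(t)|^2=O(1/n)$. Moreover, $r_i(t)$ is a computable polynomial over $\mathbb Q$ in $\kappa^{\pm1}$, the entries of $C$ and the scalar coefficients. If $C$ and each agent's task coefficients are perturbed by at most $\varepsilon\le1$, agents in one reference orbit satisfy $|r_i(t)-r_j(t)|=O(\varepsilon)$. The constants depend on $t$, the system and the procedure.*

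The theorem assumes no convexity, stability or small step size. It concerns realized risks, so the agreement appears in a single large training run. Part (ii) covers the moments of the singular values of each layer and its alignment with the teachers.

The next theorem shows that no coarser partition has this property.

**Theorem 2 (Separation of quantum orbits).** *Fix a system and $\kappa$. For all sufficiently large $D$ and $T$, the equivalence*
$$r_i(T)=r_j(T)\iff i\sim j\qquad(i,j\in\mathcal V)\tag{3}$$
*holds in each of the following cases.*

*(i) Polynomial activations. Fix a degree bound $k\ge1$, a positive teacher depth and a pool size. Then (3) holds for all choices of the scalar coefficients, including those of the activations, outside the zero set of a nonzero polynomial.*

*(ii) Smooth activations. Fix a smooth odd $\phi$ with $\phi'(0)=1$, such as $\tanh$. Then (3) holds for some procedure that uses $\phi$ in every student layer.*

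Thus one number per agent identifies the whole partition. Equitable partitions do not suffice for agreement. For example, on a regular graph with one task, a vertex in a triangle is separated from a vertex in no triangle. In the other direction, automorphisms are not necessary.

**Corollary 1 (Agreement without automorphisms).** *There are infinitely many connected simple graphs with trivial automorphism group on which, with one task and equal edge weights, two distinct agents have the same limiting learning curve under every procedure.*

### 3.3 Undecidability of agreement

Theorem 2 lets the depth and schedule depend on the graph. The next result fixes both.

Fix a transcendental step size $\eta>0$, such as $e^{-5}$. The *two-layer procedure* trains $f(x)=W_2W_1x$ on $y=Sx$, with one Gaussian teacher $S$ common to all agents. It uses private Gaussian initialization, $b=n$, $\rho=\gamma=1$ and constant step size $\eta$. For a graph with adjacency matrix $A$, take $C=A/N$.

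**Theorem 3 (Agreement is undecidable).** *No algorithm decides, given a connected simple graph and agents $i,j$, whether the two-layer procedure has $r_i(t)=r_j(t)$ for all $t$. When the curves differ, the first time at which they differ is not bounded by any computable function of $N$.*

Every algorithmically checkable sufficient condition for agreement therefore misses some cases, even for this one procedure. Proofs are in Appendices A.4–A.6.

## 4 Development of theory

### 4.1 Decomposition of the training dynamics

Matrix indices have *types*. There is one neuron type, of size $n$, and a separate sample type of size $b$ for each agent and step. Set $\omega=1$ on the neuron type and $\omega=\kappa$ on sample types. The *sources* are the independent Gaussian matrices: initializations, the teacher pool, inputs and label noises.

**Definition 2 (Shapes).** A *shape* $\alpha$ is a finite directed multigraph, with loops allowed. Its vertices have types, and its edges are labeled by sources of the matching types. It has two terminals $s,t$, which have odd degree if they are distinct. All other vertices have positive even degree. With $|\alpha|$ the number of vertices, set
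$$M_\alpha(a,a')=n^{-(|\alpha|-1)/2}\sum_{\iota}\ {:}\!\prod_{e=(v,w)}\sqrt n\,G_e(\iota v,\iota w)\,{:}\ .$$
The sum is over injective, type-respecting index assignments with $\iota s=a$ and $\iota t=a'$. The colons denote the Wick product.

Let $\mathcal S$ consist of finite combinations of the $M_\alpha$ with coefficients bounded in $n$. Write $M\simeq M'$ if $M-M'\in n^{-1/2}\mathcal S$. We identify $\alpha$ with $M_\alpha$. Every source is $\simeq$ a single edge, since the diagonal of a neuron-by-neuron source is $n^{-1/2}$ times a loop.

**Definition 3 (Chains).** The following shapes are defined together by recursion.

- A *chain* is a series composition $A_1\cdots A_k$ of $k\ge0$ links. The empty chain is the identity matrix.
- A *strand* is a chain that is a single edge or has at least two links.
- A *link* is either a single edge with distinct ends, in either direction, or a *bracket* $[g_1,\dots,g_p]$. A bracket is the parallel composition of an odd number $p\ge3$ of strands between a neuron terminal and a sample terminal.

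We also write $[g]=g$. Let $\langle\alpha,\alpha'\rangle$ be the number of isomorphisms $\alpha\to\alpha'$, multiplied by the product of $\omega$ over the non-terminal vertices of $\alpha$. Isomorphisms act on vertices and edges, and preserve terminals, types, labels and directions. Brackets and inner products extend multilinearly. For links, put $(A|B)=\omega(t_A)\langle A,B^\top\rangle$, where transposition exchanges the terminals.

**Theorem 4 (Multiplication rules).**

*(i) The class $\mathcal S$ is closed under transposition, matrix products, and odd entrywise polynomials of neuron-by-sample matrices of a common type. These operations respect $\simeq$. Every $M\in\mathcal S$ satisfies $\mathbb E\|M\|_2^2=O(1)$.*

*(ii) Chains multiply by*
$$(A_1\cdots A_k)(B_1\cdots B_l)\simeq\sum_{p=0}^{\min(k,l)}\Bigl(\prod_{h=1}^p(A_{k+1-h}|B_h)\Bigr)A_1\cdots A_{k-p}B_{p+1}\cdots B_l.\tag{4}$$

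*(iii) Let $(\xi_g)$ be centered Gaussian variables indexed by the strands of one neuron-by-sample type, with covariance $\langle\cdot,\cdot\rangle$. For odd $p$, map ${:}\xi_{g_1}\cdots\xi_{g_p}{:}$ to $[g_1,\dots,g_p]$. This map turns odd polynomial operations into the corresponding entrywise operations, up to $\simeq$.*

Nonempty chains have zero diagonal. Hence, if $M$ is $\simeq$ a combination of neuron-by-neuron chains, then $\operatorname{tr}M$ equals the coefficient of the empty chain, up to $O(n^{-1/2})$ in $L^2$.

### 4.2 Equivariance under quantum permutations

Call a real tensor $\Theta(i;j_1,\dots,j_r)$ on $\mathcal V$ *invariant* if every compatible $u$ satisfies
$$\sum_ku_{ik}\Theta(k;j_1,\dots,j_r)=\sum_{k_1,\dots,k_r}\Theta(i;k_1,\dots,k_r)\,u_{k_1j_1}\cdots u_{k_rj_r}.\tag{5}$$

**Definition 4 (Equivariant families).** A *shared letter* is an edge of a shared source. A *private letter* is a family $(a_j)_{j\in\mathcal V}$ of one of two kinds:

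- the edges of corresponding private sources of the agents;
- brackets $[g^1_j,\dots,g^p_j]$, where each $g^h$ is a previously constructed equivariant family consisting of neuron-by-sample strands.

Transposes of letters are letters. For a word $w$ with $r$ private letters, $w(j_1,\dots,j_r)$ is the series composition with those letters taken at the indicated agents. An *equivariant family* is a finite sum
$$M_i=\sum_w\sum_{\mathbf j}\Theta_w(i;\mathbf j)\,w(\mathbf j).$$
The tensors $\Theta_w$ are invariant, do not depend on $n$, and vanish whenever types fail to match. Each terminal of $M_i$ has the neuron type or the type of agent $i$'s own batch at a fixed step.

**Theorem 5 (Training preserves equivariance).** *Up to $\simeq$, equivariant families are closed under the following operations:*

- *linear combinations with orbit-constant coefficients;*
- *transposition and matrix products;*
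- *communication $M_i\mapsto\sum_jL_{ij}M_j$ of neuron-by-neuron matrices;*
- *odd entrywise polynomials, with orbit-constant coefficients, of neuron-by-sample matrices.*

*The coefficient of the empty chain is orbit-constant.*

### 4.3 From polynomial to smooth activations

Call a family of random matrices $(M_i)$ *tame* if, for every $\varepsilon>0$, some equivariant family $(\tilde M_i)$ satisfies $\mathbb P(\max_i\|M_i-\tilde M_i\|_2>\varepsilon)\to0$.

**Theorem 6 (Smooth activations).** *Fix a procedure with smooth activations and a horizon $T$. Consider all matrices computed up to time $T$ in (1), (2) and the teachers' forward passes.*

*(i) Their operator norms are at most some constant $K$ with probability tending to one. The constant depends on the activations only through the bounds on their derivatives.*

*(ii) Each of them, viewed as a family over the agents, is tame.*

## 5 Conclusion

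For the wide networks considered here, the agents that learn alike under every procedure are exactly those in a common quantum orbit. Agreement can occur without any automorphism, and no algorithm recognizes it in general.

The results take the width to infinity at each fixed time. They assume Gaussian inputs, square loss, odd activations and no biases. They do not cover ReLU networks, entrywise optimizers such as Adam, or stationary laws at fixed width. We also leave open whether constant schedules suffice in Theorem 2.

## A Proofs

### A.1 Proof of Theorem 4

**Second moments.** Two assignments in the sum for $M_\alpha(a,a')$ give orthogonal Wick products unless they have the same image. Each entry therefore has second moment $O(1/n)$ if $s\ne t$. If $s=t$, the matrix is diagonal and its entries have second moment $O(1)$. In both cases $\mathbb E\|M_\alpha\|_2^2=O(1)$. Transposition only exchanges terminals.

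**Matrix products.** Glue $t_\alpha$ to $s_{\alpha'}$ and call this vertex $m$. Split the double sum for $M_\alpha M_{\alpha'}$ according to which further vertices of $\alpha$ and $\alpha'$ receive equal indices. Say that $r$ pairs are *merged*.

Wick's product formula sums over all ways to cancel edges of $\alpha$ against edges of $\alpha'$ with the same label and ends. Call a non-terminal vertex of the glued graph *erased* if it loses all its edges, and let $I$ be the number of erased vertices. Cancellation preserves degree parities. Removing the erased vertices thus leaves a shape, with $|\alpha|+|\alpha'|-1-r-I$ vertices. After summing over the erased indices, its matrix has coefficient
$$n^{(I-r)/2}\prod_{v\text{ erased}}\omega(v)\,\bigl(1+O(1/n)\bigr).\tag{6}$$

Each end of a cancelled edge is merged or equals $m$, so only such vertices can be erased. Suppose that $m$ is erased. Then $m$ and $s_\alpha$ are the two odd vertices of $\alpha$, so a path in $\alpha$ joins them. The terminal $s_\alpha$ is not erased. The first non-erased vertex of the path is an end of a cancelled edge, so it is merged. Hence $I\le r$ in every case, and $\mathcal S$ is closed under products.

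**Leading terms for chains.** Induction on Definition 3 gives three properties.

- (a) Deleting either terminal from a nonempty chain leaves a connected graph.
- (b) Deleting both terminals from a strand with at least two links leaves a connected graph.
- (c) A non-terminal vertex separates the terminals exactly when it is a junction of consecutive links. Its deletion leaves two components.

For (c), note that a vertex inside a bracket can be bypassed through another strand.

Let $\alpha,\alpha'$ be nonempty chains and suppose $I=r$. If $m$ is not erased, all merged vertices are erased. They form a union of components of $\alpha-m$ avoiding $s_\alpha$, so by (a) there are none. This gives the term $p=0$ of (4).

If $m$ is erased, exactly one merged vertex $v$ is not erased. The erased vertices form a union of components of $\alpha-v$ that contains $m$ and avoids $s_\alpha$. By (a) and (c), $v$ is a junction or $s_\alpha$, and exactly the part of $\alpha$ after $v$ is erased. Likewise, exactly the part of $\alpha'$ before $v$ is erased. The merging and cancellation define an isomorphism between the first part and the transpose of the second. It preserves junctions, so it matches the parts link by link. Counting these isomorphisms with the weights (6) gives (4).

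**Entrywise products.** For neuron-by-sample shapes, consider $\sqrt n\,M_\alpha\circ M_{\alpha'}$, where $\circ$ is the entrywise product. Temporarily allow both terminals to have even degree. Odd degrees are restored after an odd number of factors.

Both terminals are now glued, and the same count gives (6). Only merged vertices can be erased, so $I\le r$. This proves closure, and multilinearity shows that all the operations respect $\simeq$.

Now take two parallel compositions of strands and suppose $I=r$. All merged vertices are erased. By (b), they form whole interiors of strands, matched isomorphically. Single-edge strands may also cancel. The leading terms are thus indexed by partial matchings between the two lists of strands. Each matched pair contributes $\langle g,g'\rangle$, and unmatched strands remain in parallel. This is the product formula for Gaussian Wick monomials, which proves (iii). ∎

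### A.2 Proof of Theorem 5

**Invariant tensors.** For $r=0$, multiplying (5) by $u_{ij}$ shows that invariance is equivalent to being orbit-constant. Similarly, $\delta_{ij}g(i)$ is invariant exactly when $g$ is orbit-constant. The following operations preserve invariance.

1. *Products* $\Theta(i;\mathbf j)\Theta'(i;\mathbf j')$. Multiply the two identities (5) and use $u_{ik}u_{ik'}=\delta_{kk'}u_{ik}$.
2. *Reversal* of $j_1,\dots,j_r$. Take adjoints in (5).
3. *Contraction of adjacent indices*, $\sum_ag(a)\Theta(i;\dots,a,a,\dots)$, for orbit-constant $g$. Use $\sum_ag(a)u_{ka}u_{k'a}=\delta_{kk'}g(k)$.
4. *Multiplication by $C$ or $L$* in the index $i$. Use $uC=Cu$, which also shows that $C\mathbf 1$ is orbit-constant.

**Letters and products.** We show by induction on the construction of letters that any two private letters satisfy
$$\langle a_j,a'_k\rangle=\delta_{jk}\,g(j)\quad\text{with }g\text{ orbit-constant}.\tag{7}$$
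This is clear for edges. Shared letters are orthogonal to private ones, and edges are orthogonal to brackets.

Suppose that (7) holds for the letters constructed so far. Formula (4) concatenates two words and then cancels adjacent letters from the inside outward. Cancelling two private letters is operation 3, and cancelling two shared letters multiplies by a constant. So products of equivariant families in these letters are equivariant, up to $\simeq$. Transposes are equivariant by operation 2.

In particular, let $g,g'$ be equivariant families of neuron-by-sample strands. The coefficient of the empty chain in $g_j{g'_j}^{\top}$ is $\kappa\langle g_j,g'_j\rangle$, so this inner product is orbit-constant.

Now add a bracket letter. Brackets of different agents have terminals of different sample types, so they are orthogonal. For one agent, two brackets of the same type and size have inner product equal to the permanent of $(\langle g^h_j,{g'_j}^{h'}\rangle)_{h,h'}$, which is orbit-constant. In all other cases they are orthogonal. This proves (7), and hence closure under products. Operations 1 and 4 handle linear combinations and communication.

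**Entrywise polynomials.** Let $(M_i)$ be a neuron-by-sample equivariant family. Every word in it gives strands, except for words consisting of one bracket letter $(a_j)$. The sample terminal of $M_i$ belongs to agent $i$, so the coefficient of such a word vanishes unless $j=i$. It therefore equals $\delta_{ij}$ times an orbit-constant function.

Thus $M_i$ is a combination, with orbit-constant coefficients, of terms $[g^1_i,\dots,g^p_i]$, where $p\ge1$ is odd and the $g^h$ are equivariant strand families. By Theorem 4(iii), an odd polynomial of such combinations is $\simeq$ another one. The new coefficients are polynomials in the old ones and in the orbit-constant numbers $\langle g^h_i,g^{h'}_i\rangle$. Declaring the new brackets to be letters completes the proof. ∎

### A.3 Proof of Theorem 6

**Part (i).** The initial weights and the teachers have bounded operator norms with probability tending to one. We proceed by induction on the step. Condition on the current student and teacher weights, assumed bounded. Below, $K$ denotes constants independent of $n$, which may depend on an exponent $q\ge2$.

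Let $z=(x,\xi)$ be a fresh standard Gaussian sample. All forward vectors, and the error $\delta=h_D-y$, are odd $K$-Lipschitz functions of $z$. Each backward vector is a sum of boundedly many terms $B\delta$. Here $B$ is a product of bounded deterministic matrices and diagonal factors $\Lambda=\operatorname{diag}\phi'(h(z))$, which are even in $z$.

We claim that, for all such $B$, all unit vectors $v$ and all $q\geq2$,
$$\sum_a\|(Bv)_a\|_{L^q}^2\le K,\qquad \|\langle v,B\delta\rangle\|_{L^q}\le K.\tag{8}$$
We induct on the number of diagonal factors and use the Gaussian Poincaré inequality $\|f-\mathbb Ef\|_{L^q}\le K\|\nabla f\|_{L^q}$. Differentiating one diagonal factor at a time gives
$$|\nabla(Bv)_a|^2\le K\sum_{B=B'\Lambda B''}\sum_e(B'_{ae})^2(B''v)_e^2 .$$
By the Minkowski and Hölder inequalities,
$$\sum_a\|(Bv)_a\|_{L^q}^2\le2\,\mathbb E|Bv|^2+K\sum_{B=B'\Lambda B''}\sum_e\|(B''v)_e\|_{L^{2q}}^2\sum_a\|B'_{ae}\|_{L^{2q}}^2 .$$
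The induction hypothesis, applied to the columns of $B'$ and to $B''v$, bounds the right side.

For the second claim, $\langle v,B\delta\rangle$ is odd and hence centered. Moreover,
$$|\nabla\langle v,B\delta\rangle|^2\le K+K\sum_{B=B'\Lambda B''}\sum_e(B'^\top v)_e^2\,(B''\delta)_e^2 .$$
Apply the first claim to $B'^\top$ and the induction hypothesis to each coordinate of $B''\delta$. This proves (8).

Every forward or backward vector $Z$ is therefore centered, has bounded sixth moments in all directions, and satisfies $|Z|\le K|z|$. We use the following consequence of Tikhomirov (2018). For $m\ge2n$ independent copies of a centered isotropic vector in $\mathbb R^n$ with bounded sixth moments in all directions, the sample covariance has norm at most $K(1+m^{-1}\max_s|Z_s|^2)$, with probability at least $1-1/n$.

To apply it, add an independent Gaussian vector that makes the covariance of $Z$ a constant multiple of $I$, and take $m=\max(b,2n)$. The maximal squared length is $O(n)$ with probability tending to one. Subtracting the Gaussian part shows that $n^{-1/2}(Z_1,\dots,Z_b)$ has bounded norm. By (1) and (2), so do the next weights.

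**Part (ii).** Sources are tame. Linear combinations, transposition and communication preserve tameness. It remains to treat products and entrywise functions. All estimates below hold with probability tending to one.

*Products.* Let $A,B$ be tame, with operator norms at most $K$. Choose an equivariant $\tilde A$ within $\varepsilon$ of $A$. By (4), multiplying a chain by $\tilde A$ or $\tilde A^\top$ creates no new links and gives a bounded number of terms with bounded coefficients. Hence $\lim_n\operatorname{tr}(\tilde A\tilde A^\top)^k\le K_1^{2k}$ for some $K_1\geq1$ and all $k$.

Split $\tilde A=A'+A''$, where $A''$ contains the singular values above $2K_1$. For every $k\ge2$,
$$\operatorname{tr}(A''A''^\top)^2\le(2K_1)^{4-2k}\operatorname{tr}(\tilde A\tilde A^\top)^k,$$
so the left side tends to zero. Now choose $\tilde B$ within $\varepsilon/(2K_1)$ of $B$, and write
$$AB-\tilde A\tilde B=(A-\tilde A)B+A'(B-\tilde B)+A''(B-\tilde B).$$
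In $\|\cdot\|_2$, the three terms are at most $K\varepsilon$, $\varepsilon$ and $o(1)$. The last bound uses Hölder's inequality and the bounded normalized Schatten 4-norm of $B-\tilde B$. By Theorem 5, $AB$ is tame.

*Entrywise functions.* Let $H,U$ be tame and $\chi(h,v)=\phi'(h)v$. By Appendix A.2, their approximants may be written as $\tilde H=p[g]$ and $\tilde U=p'[g]$. Here $g$ is a finite list of equivariant strand families, and $p,p'$ are odd polynomials with orbit-constant coefficients.

Theorem 4 shows that the even empirical moments of the entries of $\sqrt n\,g$ converge to those of a centered Gaussian vector with orbit-constant covariance. Indeed, each such moment has the form $\frac nb\operatorname{tr}(g^h\,f[g]^\top)$ with $f$ an odd monomial. Empirical averages of even continuous functions of polynomial growth therefore converge as well.

Choose $\tilde U$ within $\varepsilon$ of $U$, and then $\tilde H$ within $\varepsilon'$ of $H$. Since $\phi'$ is bounded and Lipschitz, the Cauchy–Schwarz inequality gives
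$$\|\chi[H,U]-\chi[\tilde H,\tilde U]\|_2\le K\varepsilon+K_{\tilde U}\sqrt{\varepsilon'}.$$
On each orbit, approximate the odd function $\chi(p,p')$ by an odd polynomial $f$ in $L^2$ of the limiting Gaussian law. Convergence of the empirical average of $(\chi(p,p')-f)^2$ shows that $f[g]$ approximates $\chi[\tilde H,\tilde U]$. Hence $\chi[H,U]$ is tame. The same argument applies to $\phi[H]$, using that $\phi$ is Lipschitz. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

The batch at step $t$ is fresh. So $R_i(t)$ is the conditional expectation of $\hat R_i(t)=\frac nb\operatorname{tr}(\Delta_D\Delta_D^\top)$, given the student and teacher weights.

For polynomial activations, Theorem 5 shows that every matrix in (1) and (2) is $\simeq$ an equivariant family. The same holds for their products. Their normalized traces converge in $L^2$, at rate $n^{-1/2}$, to orbit-constant limits. Jensen's inequality transfers this from $\hat R_i(t)$ to $R_i(t)$.

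The limits are computed by finitely many applications of Theorem 4, whose structure constants are integers times powers of $\kappa$. This gives the polynomial in (iii). Giving each agent its own task label shows that $r_i(t)$ is also polynomial in agent-specific task coefficients. Local Lipschitz continuity yields the $O(\varepsilon)$ bound.

For smooth activations, Theorem 6 and its proof show that the relevant products are tame. Since $|\operatorname{tr}M|\le\|M\|_2$, the limiting traces of the approximants are Cauchy as $\varepsilon\to0$. Their limit is orbit-constant and is the limit in probability of the original trace. When the weights are bounded, $\hat R_i(t)$ has conditional variance $O(1/n)$. So $R_i(t)$ has the same limit. ∎

For Corollary 1, van Dobben de Bruyn et al. (2023, Theorem 1.1) construct infinitely many graphs with trivial automorphism group that admit a compatible $u$ with noncommuting entries. Some off-diagonal entry of $u$ is then nonzero. Complementation preserves compatible quantum permutations and automorphisms, so the graphs may be taken connected. Now apply Theorem 1. ∎

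### A.5 Proof of Theorem 2

**A linear subfamily.** Take $\phi_l(x)=x$, $\lambda_l=1$, $\sigma'_l=0$ and labels $y=s_cx$. Put $\Pi=(I+W_D)\cdots(I+W_1)$. Let $\Pi_{>l}$ and $\Pi_{<l}$ be the products of the factors above and below layer $l$, and let $\hat\Sigma$ be the minibatch input covariance. Then
$$R=\operatorname{tr}(\Pi-sI)(\Pi-sI)^\top,\qquad\nabla_l=\Pi_{>l}^\top(\Pi-sI)\hat\Sigma\,\Pi_{<l}^\top .$$
The function $\mathbb ER_i(T)$ is a polynomial in $(\rho,\gamma,\eta,\sigma,s)$ of degree bounded in $n$. It converges pointwise, and hence coefficientwise, to $r_i(T)$.

Consider its monomials of total degree $k\ge1$ in $\eta$ and $k+1$ in $s$. Each gradient supplies at most one explicit factor $s$. These monomials therefore come only from $-2s\operatorname{tr}\Pi$, evaluated along the reduced recursion
$$W_l(t+1)=(\rho_{t,l}-\gamma_{t,l}L)W_l(t)+\eta_{t,l}\,s\,\Pi_{>l}^\top\hat\Sigma\,\Pi_{<l}^\top,\tag{9}$$
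where $L$ acts on the agent index.

Expanding (9) backward in time gives a sum over rooted trees, with the following structure.

- The root, at time $T$, selects a set of layers from $\Pi$.
- A *node* at time $t$ and layer $l$ contributes $\eta_{t,l}s$ and selects a possibly empty set of other layers.
- Each selected layer is followed back to a child, which is an earlier node or a *leaf* $\sigma_lG_{j,l}$.
- Every step between a child and its parent contributes a *carrying factor*, either $\rho_{t,l}$ or $-\gamma_{t,l}L$.

The root multiplies its children in decreasing order of layer. A node whose children have lower layers than its own multiplies their transposes in increasing order.

**Encoding a planar diagram.** Let $F$ be a connected rooted plane multigraph. Choose a spanning tree and cut every other edge into two halves. The two halves form a pair, and these pairs are noncrossing in the order around the tree.

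Make every non-root vertex a node. End each half-edge with a new node whose only child is a leaf. *Mark* the spanning-tree edges and one half of each cut edge. Insert further nodes just above leaves so that paired leaves have depths of opposite parity. Finally, attach any number of childless nodes, at least one in total, to vertices of $F$ by unmarked edges.

Give each pair of leaves its own layer, using the lowest layers. Give each node its own layer, increasing toward the root. Siblings can be numbered in either order, so we number them to make the matrix product follow the planar order. Give the nodes distinct times, with each child at least two steps before its parent. Use one factor $\gamma$ on each marked edge, and factors $\rho$ everywhere else. This specifies a monomial in $(\rho,\gamma,\eta,\sigma)$.

No other tree has this monomial. The factors $\eta$ determine the nodes, and the factors $\sigma$ determine the leaves. In each layer, the number of carrying factors at each step determines the times of the parents. Since times are distinct, this determines the parents. The factors $\gamma$ occur only in layers with a single node, so their positions are determined too.

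We now take the expectation of this term. Each $\hat\Sigma$ occurs once, is independent of the other factors, and has mean $I$. Paired leaves appear with opposite transpositions. An innermost pair has mean
$$\mathbb E\,G_{j,l}G_{j',l}^\top=\mathbb E\,G_{j,l}^\top G_{j',l}=\delta_{jj'}I,$$
and the noncrossing pairs can be removed one after another. The coefficient of our monomial, in top degree in $s$, is therefore exactly
$$\pm2\hom_L(F;i),\qquad\text{with weights }f_v(j)=s_{c(j)}^{m_v}.\tag{10}$$
By adding childless nodes, we can make the exponents $m_v$ arbitrary sufficiently large integers.

**Part (i).** Let $i\not\sim j$. By Fact 1, some planar diagram has different values of $\hom_C$ at $i$ and $j$. Substitute $C_{xy}=\delta_{xy}L_{xx}-L_{xy}$ on each edge. Contracting edges and adding loops preserve planarity, so the same is true of $\hom_L$ for some planar diagram.

For distinct nonzero $s_c$, the high powers of $s$ span all functions of the task. Hence some coefficient (10) differs at $i$ and $j$. Thus $r_i(T)-r_j(T)$ is a nonzero polynomial on the linear subfamily, for some $D$ and $T$.

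It remains nonzero for larger $D$ and $T$, since extra layers can be kept at zero and extra steps can be made idle. It also remains nonzero when the other coefficients are freed. Take the product over all inequivalent pairs. Together with Theorem 1, this proves (i).

**Part (ii).** Choose a procedure in the linear subfamily satisfying (3). Prepend a layer with zero weights, zero step size and skip coefficient $a\in(0,1]$. Multiply the labels by $a$, divide the step sizes by $a^2$, and use the activation $\phi$.

After dividing the hidden states by $a$, this is the original procedure with activation $\phi_a(x)=\phi(ax)/a$. Its risks are multiplied by $a^2$. We have
$$|\phi_a(x)-x|\le Kax^2,\qquad|\phi_a'(x)-1|\le K\min(1,a|x|).$$
The operator-norm bounds of Theorem 6 are uniform in $a$. In the linear run, the rescaled entries of all forward and backward matrices have bounded empirical fourth moments, by Theorem 4.

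Couple the two runs through the same sources. Induction through (1) and (2) shows that corresponding matrices differ in $\|\cdot\|_2$ by an amount that tends to zero in probability, as $n\to\infty$ and then $a\to0$. The rescaled limiting risks therefore converge to the linear ones. For small $a$, all inequivalent pairs remain separated. ∎

### A.6 Proof of Theorem 3

Consider a system of equations $\sum_{v\in S_e}z_v=\zeta_e$ over $\mathbb F_2$. An *operator solution* consists of self-adjoint unitaries $x_v$ in a nonzero unital $C^*$-algebra that commute within each $S_e$ and satisfy $\prod_{v\in S_e}x_v=(-1)^{\zeta_e}$. Whether one exists is undecidable (Cleve et al., 2017; Slofstra, 2020). We may assume $|S_e|\ge2$: add two new variables to any shorter equation, together with an equation saying that their sum is zero.

**The graph.** We use the construction of Cai et al. (1992), in the form given by van Dobben de Bruyn et al. (2023). For $d\in\{0,1\}$, *side* $d$ has the following vertices:

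- $(v,z)$, for each variable $v$ and $z\in\mathbb F_2$;
- $(e,a)$, for each equation $e$ and each $a\in\mathbb F_2^{S_e}$ with $\sum_va_v=d\zeta_e$;
- an apex $o_d$, adjacent to all other vertices of the side.

Join $(e,a)$ to $(v,a_v)$ for each $v\in S_e$. Finally, join $o_0$ and $o_1$ to a new hub.

The *base* of a non-hub vertex is its variable, its equation, or the symbol "apex". Degrees depend only on the base. The matrix $P=I-L$ has entries $1/N$ on edges and a positive diagonal. We prove that $o_0$ and $o_1$ have equal curves exactly when an operator solution exists.

**An operator solution gives agreement.** Put $p_v^z=(1+(-1)^zx_v)/2$. Define a matrix $w$ from side 0 to side 1 by
$$w_{(v,z),(v,z')}=p_v^{z+z'},\qquad w_{(e,a),(e,a')}=\prod_{v\in S_e}p_v^{a_v+a_v'},\qquad w_{o_0o_1}=1,$$
with all other entries zero. Joint spectral projections of the wrong parity vanish. So $w$ is a quantum permutation, and
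$$\sum_{a':a'_v=z'}w_{(e,a),(e,a')}=p_v^{a_v+z'}.$$
The analogous identity holds when summing over $a$. These identities say that $w$ intertwines the adjacency matrices of the two sides. The matrix with off-diagonal blocks $w,w^*$ and entry $1$ at the hub is compatible. Thus $o_0\sim o_1$, and Theorem 1 gives equal curves.

**A comparison inequality.** Every diagram with unit vertex weights satisfies
$$\hom_P(F;o_0)\ge\hom_P(F;o_1).\tag{11}$$
We use the affine counting argument of Roberson (2022). Fix the set $Z$ of vertices sent to the hub, and let $F_0$ be the root component of $F-Z$. It is mapped into the side of the root. The other components contribute a nonnegative factor that does not depend on that side.

Fix also the base of the image of each vertex of $F_0$. Call a map of positive weight with these bases a *lift*. Adjacent vertices with equal bases must have equal images, and an edge between an equation and a variable imposes $a_v=z$. All lifts have the same weight, on either side. The lifts to side 1 solve an affine system whose homogeneous version describes the lifts to side 0. Their number is therefore zero or equal to the number for side 0. This proves (11).

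**A planar obstruction.** From now on, suppose that there is no operator solution. For this paragraph only, use the bases as task labels, with a separate label for the hub. We claim that $o_0\not\sim o_1$.

Otherwise, take a compatible $u$ with $\pi=u_{o_0o_1}\ne0$. For a non-apex vertex $y$ of side 0, the $(y,o_1)$ entry of $uA=Au$ gives $\sum_{y'\in\text{side }1}u_{yy'}=\pi$. Now take row indices on side 0 and column indices on side 1. The $((e,0),(v,z))$ entry gives
$$u_{(v,0),(v,z)}=\sum_{a:a_v=z}u_{(e,0),(e,a)}\qquad(v\in S_e).$$
Set $x_v=u_{(v,0),(v,0)}-u_{(v,0),(v,1)}$. Then $x_v=\sum_a(-1)^{a_v}u_{(e,0),(e,a)}$ for $v\in S_e$, where the projections are orthogonal and sum to $\pi$. So the $x_v$ form an operator solution in the corner algebra with unit $\pi$, a contradiction.

By Fact 1, some planar diagram with a prescribed base or hub at every vertex has different counts at $o_0$ and $o_1$. By the affine argument, its root component has a lift to side 0 and none to side 1. Apex vertices impose no constraints, so we delete them. This leaves a planar graph $F_*$, with prescribed bases, that lifts only to side 0.

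Let $\Gamma$ be a connected rooted multigraph that has $F_*$ as a minor avoiding the root. Let $F$ be obtained by subdividing every edge of $\Gamma$ at least once. We show that (11) is strict for $F$.

Give each branch set, with its subdivided internal edges, the base of the corresponding vertex of $F_*$. For each edge of $F_*$, choose a path joining the two branch sets and give its interior the base of one end. Send every other vertex to the apex. These bases admit the zero lift to side 0. A lift to side 1 would be constant on branch sets and would induce a lift of $F_*$, so none exists.

**Positivity of the risk expansion.** Write $U=W_2$ and $V=W_1$, and replace $S$ by $-S$, which has the same law. The updates are
$$U\leftarrow PU-\eta(UV+S)\hat\Sigma V^\top,\qquad V\leftarrow PV-\eta U^\top(UV+S)\hat\Sigma,$$
and the risk is $\operatorname{tr}(UV+S)(UV+S)^\top$.

Expand backward in time and apply Wick's formula. Every pairing has nonnegative weight, and pairing two private matrices identifies their agents. Hence
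$$\mathbb ER_i(T)=\sum_k(-\eta)^k\sum_Fc_{n,T,k}(F)\hom_P(F;i),\qquad c_{n,T,k}(F)\ge0,\tag{12}$$
with coefficients independent of $i$.

**A surviving term.** Take a large square grid, with $m$ edges, and color its vertices properly in black and white. Let $\Gamma$ be its medial graph, rooted near a corner. It has a vertex for each edge of the grid, and an edge for each incidence between a vertex and a face of the grid. It contains a large square grid avoiding the root. Every planar graph is a minor of a large enough grid, so we may assume that $\Gamma$ has $F_*$ as a minor avoiding the root.

Assign an index in $\{1,\dots,n\}$ to each vertex and face of the original grid. An incidence of a black vertex $a$ with a face $f$ represents $U_{af}$. An incidence of a white vertex $a'$ with $f$ represents $V_{fa'}$. Each vertex of $\Gamma$ then represents a monomial $U_{af}V_{fa'}V_{f'a'}U_{af'}$ of $\operatorname{Tr}(UVV^\top U^\top)$. Deleting one factor gives a monomial in the corresponding entry of $UVV^\top$ or $U^\top UV$.

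Choose a spanning tree of $\Gamma$. Let the root be the risk at time $T$. Let every other vertex be a gradient step for the factor on the edge to its parent, with $\hat\Sigma$ paired with itself. Use distinct positive times that decrease by at least three along each tree edge, taking $T$ large enough. Carry both halves of every other edge back to time zero by factors $P$, and pair them there.

This is a term of (12) with $k=m-1$. Its diagram $F$ subdivides every edge of $\Gamma$. There are $2m-(m-1)=m+1$ initial pairs, each contributing $1/n$, and the normalized trace contributes another $1/n$. By Euler's formula, there are $m+2$ free indices. So $c_{n,T,m-1}(F)\ge1$ for every $n$.

By (11), no diagram contributes negatively to the coefficient of $(-\eta)^{m-1}$ in $\mathbb ER_{o_0}(T)-\mathbb ER_{o_1}(T)$. The diagram $F$ contributes at least a positive constant independent of $n$. By Theorem 1(iii), $r_{o_0}(T)-r_{o_1}(T)$ is therefore a nonzero polynomial in $\eta$ over $\mathbb Q$. It cannot vanish at a transcendental $\eta$. This completes the reduction.

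Finally, equality at a given time is decidable, because it amounts to equality of two computable rational polynomials. A computable bound on the first time of disagreement would thus decide equality of the whole curves, which is impossible. ∎
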